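\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\arcosh}{\operatorname{arcosh}}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Bounds for Gini's Gamma\\ of Bivariate Elliptical Copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every bivariate elliptical copula with correlation parameter $0<\varrho<1$ we show that Gini's gamma and Kendall's tau satisfy $\tau\leq\gamma<\Gamma\tau$, where $\Gamma\approx 1.2085$ is explicit. Both constants are optimal. For fixed $\varrho$, gamma is maximized only by distributions on finitely many concentric ellipses. There are exactly four ellipses if $\varrho$ is small, and their number tends to infinity as $\varrho\to1$. We also find the exact range of a measure of concordance proposed by Meyer, and a tail dependent elliptical family which satisfies his normal formulas for both measures.
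\end{abstract}

\section{Introduction}

Elliptical copulas are the usual replacement for the normal copula when its tails are considered too light. They have the same correlation parameter $\varrho$ and, in addition, a radial distribution which is rarely known. It is therefore useful to know how much of a formula for the normal copula survives a change of the radial distribution.

Meyer (2009) lists five measures of concordance for the normal copula. Two of them, Kendall's tau and Blomqvist's beta, equal $\tau=\frac{2}{\pi}\arcsin(\varrho)$ for all elliptical copulas, cf. Fang, Fang \& Kotz (2002) and Lindskog, McNeil \& Schmock (2003). Spearman's rho depends on the radial distribution (Hult \& Lindskog 2002); Heinen \& Valdesogo (2020) compute it for normal scale mixtures. The remaining two formulas, which Meyer derives himself, concern Gini's gamma and a new measure $\tilde\gamma$. This note determines how far they can be carried over to the elliptical class.

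The best bounds available so far appear to be those for arbitrary copulas. For $\tau\geq0$, Kokol Bukov\v{s}ek \& Stopar (2023) obtain the exact region
\begin{equation}
\frac{3\tau-1}{2}\leq\gamma\leq\frac{1+\tau}{2}.
\label{eq_general}
\end{equation}
Further regions involving gamma are given by Kokol Bukov\v{s}ek et al.\ (2020, 2026) and by Ansari, Rockel \& Steinma\ss{}l (2026). For small $\tau$, (\ref{eq_general}) does not even fix the sign of $\gamma$.

For elliptical copulas with $0<\varrho<1$ we will prove that $\gamma/\tau$ lies between $1$ and $\Gamma\approx1.2085$, and that neither constant can be improved. The upper constant comes from a radius with only four values, in the proportions $1:\sqrt2:2:2\sqrt2$. We will also describe the maximizers of gamma for fixed $\varrho$, and the asymptotic behaviour of the maximum at both ends of the parameter range. We do not obtain a closed formula for this maximum in between. For $\tilde\gamma$ we get the exact range for every $\varrho$.

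Background on copulas can be found in Nelsen (2006), on elliptical copulas in Abdous, Genest \& R\'emillard (2005), and on Gini's gamma in Genest, Ne\v{s}lehov\'a \& Ben Ghorbal (2010) and Koike \& Hofert (2020). Proofs are collected in the appendix. Probability, expectation and variance are written $\PP$, $\EE$ and $\VV$.

\section{Definition and basic properties}

Let $R>0$ be a random variable, and let $\Theta$ be an independent, uniformly distributed angle. For $\varrho=\cos(2\alpha)$ with $0<\alpha<\pi/2$ put
\begin{equation}
(X,Y):=\bigl(R\cos\Theta,\;R\cos(\Theta-2\alpha)\bigr).
\end{equation}
Up to location and scale of the margins, this is the general nonsingular bivariate elliptical vector with continuous margins. We denote its copula by $C_R(u,v;\varrho)$. It does not change if $R$ is multiplied by a constant. The normal copula belongs to the Rayleigh distribution, $\PP(R>r)=\exp(-r^2/2)$. If $R$ takes $n$ values then $(X,Y)$ lives on $n$ concentric ellipses.

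The copula $C_R$ is exchangeable and radially symmetric, and
\begin{equation}
C_R(u,1-v;\varrho)=u-C_R(u,v;-\varrho).
\label{eq_reflect}
\end{equation}
Gini's gamma and Meyer's measure are given by
\begin{align}
\gamma_R(\varrho)&:=4\int_0^1\bigl(C_R(u,u;\varrho)+C_R(u,1-u;\varrho)-u\bigr)\;du,\label{eq_defgamma}\\
\tilde\gamma_R(\varrho)&:=8\int_0^1\left(C_R\left(u,\tfrac12;\varrho\right)-\frac u2\right)du.
\end{align}
For the normal copula, Equations (6.5) and (6.9) of Meyer (2009) state that
\begin{equation}
\begin{split}
\gamma(\varrho)&=\frac4\pi\left(\arcsin\frac{\sqrt{1+\varrho}}{2}-\arcsin\frac{\sqrt{1-\varrho}}{2}\right),\\
\tilde\gamma(\varrho)&=\frac4\pi\arcsin\frac{\varrho}{\sqrt2}.
\end{split}
\label{eq_meyer}
\end{equation}
Both measures are odd in $\varrho$. From now on we take $0<\varrho<1$, that is, $0<\alpha<\pi/4$, unless another range is specified. We write
\[
\omega:=\arcsin(\varrho)=\frac\pi2-2\alpha,\qquad
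\tau=\frac{2\omega}{\pi}=1-\frac{4\alpha}{\pi}.
\]

\section{Formulas}

Let $R'$ be an independent copy of $R$, and define
\begin{align*}
Z&:=\log(R/R'),\\
a(y)&:=\frac2\pi\arcsin\bigl(\min(y,1)\bigr),\qquad y\geq0,\\
G_R(\psi)&:=\EE\,a\left(e^Z\cos\psi\right),\qquad 0\leq\psi\leq\pi/2.
\end{align*}
In Section \ref{proof_formulas} we show that
\begin{align}
\gamma_R(\varrho)&=\frac4\pi\int_\alpha^{\pi/2-\alpha}G_R(\psi)\;d\psi,\label{eq_gamma}\\
\tilde\gamma_R(\varrho)&=\frac4\pi\int_0^{\omega}G_R(\psi)\;d\psi.\label{eq_tilde}
\end{align}
In the normal case $G_R(\psi)=\cos\psi/\sqrt{1+\cos^2\psi}$, and we recover (\ref{eq_meyer}). A relation which is visible in (\ref{eq_meyer}) turns out to hold for every $R$:
\[
\gamma_R(\varrho)=\tilde\gamma_R\left(\sqrt{\frac{1+\varrho}{2}}\right)-\tilde\gamma_R\left(\sqrt{\frac{1-\varrho}{2}}\right).
\]

Gini's gamma is a quadratic functional of the distribution $\mu$ of $\log R$. To make this explicit, put
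\begin{align*}
A_\varrho(x)&:=\frac1\omega\int_\alpha^{\pi/2-\alpha}a(e^x\cos\psi)\;d\psi,\qquad
A_0(x):=a\left(e^x/\sqrt2\right),\\
K_\varrho(x)&:=A_\varrho(x)+A_\varrho(-x)-1,\\
\En_\varrho(\mu)&:=\iint K_\varrho(y-y')\;\mu(dy)\,\mu(dy'),
\end{align*}
where the last two definitions include $\varrho=0$. Since $Z$ is symmetric, (\ref{eq_gamma}) becomes
\begin{equation}
\gamma_R(\varrho)=\tau\cdot\bigl(1+\En_\varrho(\mu)\bigr).
\label{eq_energy}
\end{equation}
We call $\En_\varrho(\mu)$ the energy of $\mu$. The kernel $K_\varrho$ is even and continuous, and it vanishes at $0$ and at infinity. As $t\mapsto a(e^t)$ is uniformly continuous, $K_\varrho\to K_0$ uniformly for $\varrho\to0$.

\section{Bounds and asymptotics}

We begin with the bounds which are attained on a single ellipse.

\begin{theorem}
Let $0<\varrho<1$. Then, for every $R$,
\begin{equation}
\tau\leq\gamma_R(\varrho)<\tilde\gamma_R(\varrho)\leq2\tau-\tau^2.
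\end{equation}
Each of the outer inequalities is an equality if and only if $R$ is constant. As $R$ varies, $\tilde\gamma_R(\varrho)$ takes exactly the values in $(\tau,\,2\tau-\tau^2]$.
\label{thm_chain}
\end{theorem}

The proof is in Section \ref{proof_chain}. Thus the same copula minimizes $\gamma$ and maximizes $\tilde\gamma$, although the two measures are built in a similar way.

The upper bound for Gini's gamma involves the numbers
\[
k_j:=\frac2\pi\arcsin\left(2^{-(j+1)/2}\right),\qquad j\geq1.
\]
We have $k_1=1/3$ and, to five decimals, $k_2=0.23005$, $k_3=0.16086$ and $k_4=0.11313$. Let $R_*$ be distributed as in Table \ref{table_four}, where
\begin{equation}
p_*:=\frac{k_2}{2(k_1+2k_2-k_3)}\approx0.1818.
\end{equation}

\begin{table}[htbp]
\begin{center}
\begin{tabular}{lcccc}
\hline
value & $1$ & $\sqrt2$ & $2$ & $2\sqrt2$\\
probability & $p_*$ & $1/2-p_*$ & $1/2-p_*$ & $p_*$\\
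\hline
\end{tabular}
\end{center}
\caption{The distribution of $R_*$}
\label{table_four}
\end{table}

\begin{theorem}
Let $0<\varrho<1$. Then, for every $R$,
\begin{equation}
\gamma_R(\varrho)<\Gamma\cdot\tau,\qquad
\Gamma:=1+\frac{(k_1+k_2)^2-k_1k_3}{2(k_1+2k_2-k_3)}\approx1.2085.
\label{eq_upper}
\end{equation}
The constant is optimal: $\gamma_R(\varrho)/\tau\to\Gamma$ for $\varrho\to0^+$ if and only if $R$ is distributed as a constant multiple of $R_*$.
\label{thm_constant}
\end{theorem}

The proof, in Section \ref{proof_constant}, rounds $R$ at random to a geometric progression with ratio $\sqrt2$ and then solves the discrete problem.

Meyer (2009) suggests estimating $\varrho$ by inverting the normal formula for gamma. Suppose that the true copula is $C_R$, and let $\hat\varrho$ solve $\gamma(\hat\varrho)=\gamma_R(\varrho)$. For the normal copula, $\gamma/\tau\to2/\sqrt3$ as $\varrho\to0^+$. Hence the smallest and the largest possible limit of $\hat\varrho/\varrho$ are
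\[
\frac{\sqrt3}{2}\approx0.866\qquad\text{and}\qquad\frac{\sqrt3}{2}\,\Gamma\approx1.047.
\]

For strong dependence, the upper bound in (\ref{eq_general}) is better than (\ref{eq_upper}). The next theorem, proved in Section \ref{proof_strong}, says how close elliptical copulas come to it. We put
\[
\gamma^*(\varrho):=\sup_R\gamma_R(\varrho).
\]

\begin{theorem}
For $\varrho\to1^-$ we have
\begin{equation}
\frac{1+\tau}{2}-\gamma^*(\varrho)\sim\frac{(1-\tau)\log2}{\log\frac{1}{1-\tau}}.
\end{equation}
In particular, $(1-\gamma^*(\varrho))/(1-\tau)\to1/2$.
\label{thm_strong}
\end{theorem}

\section{Extremal copulas}

Theorem \ref{thm_constant} singles out $R_*$ only in the limit $\varrho\to0^+$. In fact the extremal radius is discrete for every $\varrho$.

\begin{theorem}
Let $0<\varrho<1$. As $R$ varies, $\gamma_R(\varrho)$ takes exactly the values in $[\tau,\gamma^*(\varrho)]$. Let $R$ be any radius with $\gamma_R(\varrho)=\gamma^*(\varrho)$.
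\begin{itemize}
\item[(i)] The distribution of $R$ has finite support.
\item[(ii)] There is an absolute constant $\varrho_0>0$ such that the support has exactly four points if $\varrho<\varrho_0$. After rescaling, $R$ converges in distribution to $R_*$ for $\varrho\to0^+$.
\item[(iii)] For $\varrho\to1^-$ the support has at least $\left(\frac12-o(1)\right)\log_2\frac{1}{1-\tau}$ points.
\end{itemize}
\label{thm_extremal}
\end{theorem}

The proof is in Section \ref{proof_extremal}. It uses compactness and gives no value for $\varrho_0$. Together with Theorem \ref{thm_chain}, the result shows that no elliptical distribution with a density attains either end of the range of Gini's gamma.

\section{Relatives of the normal copula}

We close with two classes of elliptical copulas which are derived directly from the Rayleigh radius, denoted $R_0$ below.

\subsection{Normal scale mixtures}

Let $R=S\cdot R_0$ with $S>0$ independent of $R_0$. This class contains the Student copulas. With an independent copy $S'$ and $B:=S^2/(S^2+S'^2)$, Meyer's formula generalizes to
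\begin{equation}
\gamma_R(\varrho)=\frac4\pi\,\EE\left(\arcsin\sqrt{\frac{(1+\varrho)B}{2}}-\arcsin\sqrt{\frac{(1-\varrho)B}{2}}\right).
\label{eq_mixture}
\end{equation}

\begin{theorem}
Let $0<\varrho<1$. Every normal scale mixture satisfies $\gamma_R(\varrho)<\frac{2}{\sqrt3}\,\tau$. The constant is optimal and is approached by the normal copula for $\varrho\to0^+$. Nevertheless, for each $\varrho$ there is a normal scale mixture whose gamma exceeds that of the normal copula.
\label{thm_mixture}
\end{theorem}

Both (\ref{eq_mixture}) and the theorem are proved in Section \ref{proof_mixture}.

\subsection{The inverted radius}

By (\ref{eq_gamma}) and (\ref{eq_tilde}), both measures depend on $R$ only through the distribution of $R/R'$, which is the same for $R$ and $1/R$. (That a quotient does not determine its factors is classical, cf. Laha (1958) and Steck (1958).) Hence the family with
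\[
R=1/R_0,\qquad\PP(R\leq r)=\exp\left(-\frac{1}{2r^2}\right),
\]
satisfies (\ref{eq_meyer}) for all $\varrho\in(-1,1)$. It also shares Kendall's tau and Blomqvist's beta with the normal family.

Unlike the normal family, it is tail dependent. Indeed, $\PP(R>r)$ is bounded by and asymptotic to $1/(2r^2)$. So (\ref{eq_wedge}) below and dominated convergence give
\[
\lim_{u\to0^+}\frac{C_R(u,u;\varrho)}{u}=\frac4\pi\int_\alpha^{\pi/2}\cos^2\psi\;d\psi
=1-\frac{\arccos(\varrho)+\sqrt{1-\varrho^2}}{\pi}>0.
\]
Even as functions of $\varrho$, the four measures together do not characterize the normal family among elliptical families.

\begin{appendix}
\section{Proofs}

The following facts will be used repeatedly.
\begin{itemize}
\item[(F1)] The function $t\mapsto a(e^t)$ is strictly convex on $(-\infty,0]$, because the power series of $\arcsin$ has nonnegative coefficients.
\item[(F2)] For $0<y\leq1$ and $0<\psi<\pi/2$,
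\[
\frac{d}{d\psi}\,a(y\cos\psi)=-\frac2\pi\cdot\frac{y\sin\psi}{\sqrt{1-y^2+y^2\sin^2\psi}}\in\left[-\frac2\pi,0\right).
\]
For $y<1$ this derivative is strictly decreasing in $\psi$. For $y=1$ we have $a(\cos\psi)=1-2\psi/\pi$.
\end{itemize}

\subsection{Proof of (\ref{eq_gamma}) and (\ref{eq_tilde})}
\label{proof_formulas}

For the moment allow $0<\alpha<\pi/2$. For $x>0$ put $u:=\PP(X>x)$ and $\Psi_x:=\arccos(\min(x/R,1))$. Given $R$, the events $X>x$ and $Y>x$ confine $\Theta$ to arcs of half-length $\Psi_x<\pi/2$, centred at $0$ and $2\alpha$. The arcs overlap in length $2\max(\Psi_x-\alpha,0)$. By radial symmetry,
\begin{equation}
\begin{split}
u&=\frac1\pi\int_0^{\pi/2}\PP(R\cos\psi>x)\;d\psi,\\
C_R(u,u;\varrho)&=\frac1\pi\int_\alpha^{\pi/2}\PP(R\cos\psi>x)\;d\psi.
\end{split}
\label{eq_wedge}
\end{equation}
Now let $x=|X'|$, where $X'=R'\cos\Theta'$ is an independent copy of $X$. Then $u$ is uniform on $(0,1/2)$. Since $a$ is the distribution function of $|\cos\Theta'|$, we have $\PP(R\cos\psi>|X'|)=G_R(\psi)$. The function $u-C_R(u,u;\varrho)$ is invariant under $u\mapsto1-u$, so
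\[
\int_0^1\bigl(u-C_R(u,u;\varrho)\bigr)\;du=\frac1\pi\int_0^\alpha G_R(\psi)\;d\psi.
\]
Changing the sign of $\varrho$ replaces $\alpha$ by $\pi/2-\alpha$. Hence (\ref{eq_reflect}) and (\ref{eq_defgamma}) give (\ref{eq_gamma}).

For $\varrho>0$, the event $Y>0$ corresponds to the arc $(-\omega,\pi-\omega)$. It meets $(-\Psi_x,\Psi_x)$ in length $\Psi_x+\min(\Psi_x,\omega)$. Therefore
\[
C_R\left(u,\tfrac12;\varrho\right)-\frac u2=\frac{1}{2\pi}\int_0^\omega\PP(R\cos\psi>x)\;d\psi.
\]
The left hand side is again invariant under $u\mapsto1-u$, and the same averaging gives (\ref{eq_tilde}).

\subsection{Proof of Theorem \ref{thm_chain}}
\label{proof_chain}

Write $q=e^{|x|}$, $c=\cos\psi$, $s=\sin\psi$, and define
\begin{align}
m_x(\psi)&:=a(qc)+a(c/q)-2a(c),\nonumber\\
n_x(\psi)&:=m_x(\psi)+m_x(\pi/2-\psi)\nonumber\\
&\phantom{:}=a(qc)+a(qs)+a(c/q)+a(s/q)-2.\label{eq_n}
\end{align}
The mean values of $a(qc)$ and $a(c/q)$ over $[0,\pi/2]$ are $\PP(|\cos\Theta'|<q|\cos\Theta|)$ and $\PP(q|\cos\Theta|<|\cos\Theta'|)$, which add up to one. Hence
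\begin{equation}
\int_0^{\pi/2}m_x(\psi)\;d\psi=\int_0^{\pi/4}n_x(\psi)\;d\psi=0.
\label{eq_zero}
\end{equation}
By symmetry of $Z$ we have $G_R(\psi)=1-2\psi/\pi+\frac12\EE\,m_Z(\psi)$. It follows that
\begin{align}
\tilde\gamma_R(\varrho)&=2\tau-\tau^2+\frac2\pi\,\EE\int_0^\omega m_Z(\psi)\;d\psi,\label{eq_tilde_m}\\
\gamma_R(\varrho)&=\tau-\frac2\pi\,\EE\int_0^\alpha n_Z(\psi)\;d\psi.\label{eq_gamma_n}
\end{align}

Both $m_0$ and $n_0$ vanish. Let $x\neq0$. On the initial interval where $qc>1$, the function $m_x$ is strictly increasing by (F2). Where $0<qc\leq1$, it is positive by (F1). In view of (\ref{eq_zero}), it changes sign exactly once, from negative to positive. Thus $\int_0^\omega m_x<0$.

Next consider $n_x$ on $[0,\pi/4]$. If $qc\leq1$ then both summands $m_x(\psi)$ and $m_x(\pi/2-\psi)$ are positive. If $qs\geq1$ then $n_x>0$ by (\ref{eq_n}). The remaining $\psi$ satisfy $qs<1<qc$ and form an initial interval. There $a(qc)$ is constant, $a(s/q)$ increases, the derivative of $a(qs)$ exceeds $2/\pi$, and that of $a(c/q)$ is at least $-2/\pi$. So $n_x$ is strictly increasing there, and as before $\int_0^\alpha n_x<0$.

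Now (\ref{eq_tilde_m}) and (\ref{eq_gamma_n}) give the outer inequalities. Equality holds exactly when $Z=0$ almost surely, that is, when $R$ is constant.

The function $G_R$ is strictly decreasing, by (F2) and $\PP(Z\leq0)>0$. The intervals in (\ref{eq_gamma}) and (\ref{eq_tilde}) both have length $\omega$, so $\gamma_R<\tilde\gamma_R$.

Finally, let $\log R$ be uniform on $[0,L]$. Then $\tilde\gamma_R(\varrho)$ is continuous in $L\geq0$. For $L\to\infty$ we have $G_R\to1/2$ on $[0,\pi/2)$, and hence $\tilde\gamma_R(\varrho)\to\tau$. This gives the range.

\subsection{Proof of Theorem \ref{thm_constant}}
\label{proof_constant}

If $\tau>5/6$ then $\gamma_R\leq1<\Gamma\tau$. We may therefore assume $\alpha\geq\pi/24$. Put $h:=\log\sqrt2$. Let $\hat A$ and $\hat K$ be the piecewise linear functions which interpolate $A_0$ and $K_0$ on $h\ZZ$. Then $\hat K(x)=\hat A(x)+\hat A(-x)-1$.

\paragraph{Step 1: $A_\varrho\leq\hat A$, strictly for $x<0$.}
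For $x\geq h$ we have $\hat A=1$, and there is nothing to prove. For $x<0$, the strict concavity in (F2) gives $A_\varrho(x)<A_0(x)$, and (F1) gives $A_0(x)\leq\hat A(x)$. It remains to show that
\begin{equation}
A_\varrho(x)\leq\frac12+\frac{x}{\log2},\qquad0\leq x\leq h.
\label{eq_middle}
\end{equation}
Equality holds at $x=0$. With $q=e^x$ we distinguish three cases.

\emph{Case 1: $4/3\leq q^2\leq2$.} The number $2A_\varrho(x)$ is the mean of $a(q\cos\psi)+a(q\sin\psi)$ over $[\alpha,\pi/4]$. This sum increases for $0\leq\psi\leq\arccos(1/q)$. Between that point and $\pi/4$ its derivative has the sign of $(1-q^2)\cos(2\psi)$, so it decreases. Therefore
\[
2A_\varrho(x)-1\leq a(\sqrt v)=\frac12+\frac{\arcsin(2v-1)}{\pi},\qquad v:=q^2-1\in\left[\tfrac13,1\right].
\]
We need $a(\sqrt v)\leq\log_2(1+v)$. For $v\geq1/2$ we have $a(\sqrt v)\leq v\leq\log_2(1+v)$. For $v\leq1/2$ we have $a(\sqrt v)\leq\frac12+\frac{2v-1}{\pi}$. This linear function is below the concave function $\log_2(1+v)$ at $v=1/3$, where the values are $0.393\ldots$ and $0.415\ldots$, and at $v=1/2$. Hence it is below it in between.

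\emph{Case 2: $q^2\leq4/3$ and $\alpha\geq\pi/6$.} Here $q\cos\psi\leq1$ for all $\psi\geq\alpha$. By (F1), $A_\varrho$ is convex on $[0,\frac12\log\frac43]$. Inequality (\ref{eq_middle}) holds at both ends of this interval, and hence on all of it.

\emph{Case 3: $\pi/24\leq\alpha\leq\pi/6$.} For any $\alpha\in(0,\pi/4)$ and $x>0$, the substitution $s=\sin\psi$ gives
\begin{equation}
A_\varrho'(x)=\frac{2}{\pi\omega}\int_{\sin\alpha}^{\cos\alpha}\frac{\mathbf{1}_{\{s>b\}}}{\sqrt{s^2-b^2}}\;ds,\qquad b:=\sqrt{1-e^{-2x}}.
\label{eq_derivative}
\end{equation}
The integral is continuous in $b$. It increases for $b\leq\sin\alpha$, equals $\arcosh(\cos(\alpha)/b)$ for $\sin\alpha\leq b\leq\cos\alpha$, and vanishes afterwards. Its maximum is therefore $\arcosh(\cot\alpha)$, and (\ref{eq_middle}) follows from
\[
\arcosh(\cot\alpha)\leq\frac{\pi}{2\log2}\left(\frac\pi2-2\alpha\right).
\]
The left hand side has derivative $-1/(\sin\alpha\sqrt{\cos2\alpha})$, which increases on $(0,\pi/6]$. By convexity it suffices to check the end points. At $\alpha=\pi/24$ the two sides are $2.716\ldots$ and $2.966\ldots$. At $\alpha=\pi/6$ they are $1.146\ldots$ and $1.186\ldots$.

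\paragraph{Step 2: reduction to the integers.}
We use the standard device of a randomly shifted grid. Put $k_0:=0$, so that $K_0(jh)=k_{|j|}$ for all $j\in\ZZ$. For a probability vector $p$ on $\ZZ$ let
\[
J(p):=\sum_{i,j}k_{|i-j|}\,p_ip_j.
\]
Let $\eta$ be uniform on $[0,1]$. The variable $\lfloor y/h+\eta\rfloor-\lfloor y'/h+\eta\rfloor$ has mean $(y-y')/h$, and its only possible values are the floor and the ceiling of that number. Hence
\[
\hat K(y-y')=\EE\,k_{|\lfloor y/h+\eta\rfloor-\lfloor y'/h+\eta\rfloor|}.
\]
Take $\eta$ independent of $R$ and $R'$. Given $\eta$, the rounded values of $\log(R)/h$ and $\log(R')/h$ are independent and identically distributed. We conclude that
\begin{equation}
\EE\,\hat K(Z)\leq\sup_pJ(p).
\label{eq_round}
\end{equation}

\paragraph{Step 3: $\sup_pJ(p)=\Gamma-1$.}
By truncation it suffices to maximize $J$ over probability vectors on $\{1,\dots,N\}$, for each $N\geq4$. Let $p$ be a maximizer. Its support has no gaps: since $k_1>k_2>\dots$, closing a gap would increase $J$.

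If the support contains five consecutive points, add $\pm\varepsilon\cdot(1,1,0,-1,-1)$ there. The average of the two resulting values of $J$ is
\[
J(p)+2\varepsilon^2(2k_1-k_2-2k_3-k_4).
\]
This exceeds $J(p)$, because $k_2+2k_3+k_4<0.665<2k_1$.

So $p$ lives on four consecutive points. Write it as $(r,t,t,r)+(c,d,-d,-c)$ with $r+t=1/2$. Then
\[
\frac{J(p)}{2}=\bigl[k_3r^2+2(k_1+k_2)rt+k_1t^2\bigr]-\bigl[k_3c^2-2(k_1-k_2)cd+k_1d^2\bigr].
\]
The second bracket is positive definite, as $(k_1-k_2)^2<0.011<k_1k_3$. On the line $r+t=1/2$ the first bracket is a quadratic polynomial in $r$ with leading coefficient $-(k_1+2k_2-k_3)<0$. It is maximal at $r=p_*$, with value $(\Gamma-1)/2$. Thus $J(p)=\Gamma-1$, and $p$ is a translate of the vector in Table \ref{table_four}.

\paragraph{Step 4: conclusion.}
If $R$ is constant then $\gamma_R=\tau$. Otherwise $\PP(Z<0)>0$, and Steps 1 to 3 give $\En_\varrho(\mu)<\EE\,\hat K(Z)\leq\Gamma-1$. By (\ref{eq_energy}) this is (\ref{eq_upper}).

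For $\varrho\to0^+$ we have $\gamma_R/\tau\to1+\En_0(\mu)$, which equals $\Gamma$ for $R=R_*$. Conversely, let $\En_0(\mu)=\Gamma-1$. By (F1), $K_0$ is strictly convex between consecutive points of $h\ZZ$, so $K_0<\hat K$ outside $h\ZZ$. By (\ref{eq_round}), $Z\in h\ZZ$ almost surely. Hence $\mu$ lives on a translate of $h\ZZ$, and its weights maximize $J$. The arguments of Step 3 apply to any maximizer on $\ZZ$, so $R$ is distributed as a multiple of $R_*$.

\subsection{Proof of Theorem \ref{thm_strong}}
\label{proof_strong}

By (\ref{eq_gamma_n}) and $1-\tau=4\alpha/\pi$,
\begin{equation}
\frac{1+\tau}{2}-\gamma_R(\varrho)=\frac{1-\tau}{2}\,\EE\,Q(Z),\qquad
Q(x):=\frac1\alpha\int_0^\alpha\bigl(1+n_x(\psi)\bigr)\;d\psi.
\label{eq_Q}
\end{equation}
Put $L:=\log(1/\alpha)$. We have to show that $\inf_R\EE\,Q(Z)\sim2\log(2)/L$ for $\alpha\to0$. Let $w(x):=a(e^{-|x|})$, so that
\[
\int_{-\infty}^\infty w(x)\;dx=\frac4\pi\int_0^1\frac{\arcsin y}{y}\;dy=2\log2.
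\]
In (\ref{eq_n}) we have $a(qc)+a(qs)\geq a(c)+a(s)=1$, and therefore $1+n_x\geq a(c/q)>0$. Using (F2) and $a(y)\leq\min(y,1)$ we obtain
\begin{equation}
\max(w(x)-\alpha,0)\leq Q(x)\leq w(x)+2\alpha e^{|x|}.
\label{eq_Qbounds}
\end{equation}
If $|x|\geq L+\log4$ then $a(qc)=a(qs)=1$ for $\alpha/2\leq\psi\leq\alpha$, and so $Q(x)\geq1/2$.

For the upper estimate let $\log R$ be uniform on $[0,L]$. The density of $Z$ is at most $1/L$, and $\EE\,e^{|Z|}\leq2\,\EE(R)\,\EE(1/R)\leq2e^L/L^2$. Hence
\[
\EE\,Q(Z)\leq\frac{2\log2}{L}+\frac{4}{L^2}.
\]

For the lower estimate we may assume $\EE\,Q(Z)\leq2/L$. Put $\varepsilon:=L^{-1/3}$. If the $\varepsilon$-quantile and the $(1-\varepsilon)$-quantile of $\mu$ were at least $L+\log4$ apart, we would have $\EE\,Q(Z)\geq\varepsilon^2/2$. This is impossible for large $L$. So some interval of length $L+\log4$ has mass at least $1-2\varepsilon$. Extend it by $\sqrt L$ on both sides, and let $\nu$ be Lebesgue measure on the extended interval.

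The function $w$ is even and continuous, and on $(0,\infty)$ it is convex and decreases to zero. By P\'olya's criterion it is positive definite. Hence the form $\langle\mu,\nu\rangle:=\iint w(y-y')\,\mu(dy)\,\nu(dy')$ satisfies the Cauchy--Schwarz inequality. Uniformly in $\mu$,
\[
\langle\mu,\nu\rangle\geq(1-o(1))\cdot2\log2,\qquad
\langle\nu,\nu\rangle\leq(1+o(1))\cdot2L\log2.
\]
With (\ref{eq_Qbounds}) we conclude that
\[
\EE\,Q(Z)\geq\langle\mu,\mu\rangle-\alpha\geq\frac{\langle\mu,\nu\rangle^2}{\langle\nu,\nu\rangle}-\alpha\geq(1-o(1))\,\frac{2\log2}{L}.
\]

\subsection{Proof of Theorem \ref{thm_extremal}}
\label{proof_extremal}

For $0\leq\varrho<1$ let $\En_\varrho^*$ be the supremum of the energy. It is positive by Theorems \ref{thm_chain} and \ref{thm_constant}. We call $U_\mu(y):=\int K_\varrho(y-y')\,\mu(dy')$ the potential of $\mu$.

\paragraph{Existence.}
We use the concentration-compactness argument of Lions (1984). Let $(\mu_n)$ be a maximizing sequence. Since $\sup U_{\mu_n}\geq\En_\varrho(\mu_n)$, we can translate so that $U_{\mu_n}(0)\geq\En_\varrho^*/2$ for large $n$. A subsequence converges vaguely to a measure $\mu$ of mass $m\leq1$. As $K_\varrho$ vanishes at infinity, $U_\mu(0)>0$, and so $m>0$.

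Choose $r_n\to\infty$ so slowly that the restriction of $\mu_n$ to $[-r_n,r_n]$ converges weakly to $\mu$. The interaction between this part and the remainder tends to zero. Hence $\En_\varrho^*\leq(m^2+(1-m)^2)\En_\varrho^*$, which forces $m=1$.

Thus every maximizing sequence has a subsequence which, after translation, converges weakly to a maximizer. Mixing a maximizer with a point mass gives all energies in $[0,\En_\varrho^*]$. This proves the statement on the range.

Let $\mu$ be a maximizer. Comparison with $(1-\varepsilon)\mu+\varepsilon\delta_y$ gives $U_\mu(y)\leq\En_\varrho^*$ for all $y$. Since $\int U_\mu\,d\mu=\En_\varrho^*$,
\begin{equation}
U_\mu=\En_\varrho^*\quad\text{on the support of }\mu.
\label{eq_euler}
\end{equation}
The potential vanishes at infinity, so the support is bounded.

\paragraph{Proof of (i).}
We adapt the three-point argument of Carrillo, Figalli \& Patacchini (2017). Let $y_1<y_2<y_3$ be points of the support, and let $c_1+c_2+c_3=0$. Let $\nu_i$ be the normalized restriction of $\mu$ to a small neighbourhood of $y_i$. For small $\varepsilon$, $\mu+\varepsilon\sum c_i\nu_i$ is a probability measure. By (\ref{eq_euler}) its energy has no term linear in $\varepsilon$, so the quadratic term is nonpositive. Shrinking the neighbourhoods we get
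\begin{equation}
\sum_{i,j}c_ic_jK_\varrho(y_i-y_j)\leq0.
\label{eq_second}
\end{equation}

Put $x_1:=-\log\cos\alpha$. For $|x|\leq x_1$, the power series of $\arcsin$ gives $K_\varrho(x)=\sum_{j\text{ odd}}b_j(\cosh(jx)-1)$ with all $b_j>0$. Hence $K_\varrho(x)/x^2$ is strictly increasing on $(0,x_1]$. Suppose that the gaps $s=y_2-y_1$ and $t=y_3-y_2$ satisfy $s+t\leq x_1$. For $(c_1,c_2,c_3)=(t,-s-t,s)$ the sum in (\ref{eq_second}) equals
\[
2st(s+t)\left(\frac{K_\varrho(s+t)}{s+t}-\frac{K_\varrho(s)}{s}-\frac{K_\varrho(t)}{t}\right)>0,
\]
a contradiction. So an interval of length $x_1$ contains at most two points of the support. Being bounded, the support is finite.

\paragraph{Proof of (ii).}
By Theorem \ref{thm_constant}, the distribution $\mu_*$ of $\log R_*$ is the only maximizer of $\En_0$, up to translation. Its potential with respect to $K_0$ equals $\Gamma-1$ at $0$, $h$, $2h$ and $3h$. At the other points of $h\ZZ$ it is at most
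\[
p_*(k_1+k_4)+\left(\tfrac12-p_*\right)(k_2+k_3)<0.206<\Gamma-1,
\]
and between consecutive points it is strictly convex. So it attains its maximum at the four atoms only.

Let $\varrho_n\to0^+$, and let $\mu_n$ maximize $\En_{\varrho_n}$. It suffices to prove the assertions along a subsequence. Since $K_{\varrho_n}\to K_0$ uniformly, $(\mu_n)$ is a maximizing sequence for $\En_0$. We may therefore assume that $\mu_n\to\mu_*$ weakly. The potentials then converge uniformly. By (\ref{eq_euler}) there is $\delta=\delta_n\to0$ such that $\mu_n$ lives on the four intervals
\[
[ih-\delta/2,\;ih+\delta/2],\qquad i=0,1,2,3.
\]
Their masses $p_0,\dots,p_3$ have positive limits. We have to show that, for large $n$, each interval carries a single atom.

We drop the index $n$ and write $A=A_\varrho$. Constants will not depend on $n$. Both $x_1=-\log\cos\alpha$ and $x_2:=-\log\sin\alpha$ tend to $h$. Enlarging $\delta$, we may assume $h-\delta<x_1<x_2<h+\delta$.

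For $d\in[h-\delta,h+\delta]^3$ let $F(d)$ be the energy of four atoms with masses $p_0,\dots,p_3$ and gaps $d_1,d_2,d_3$. Let $\xi_0,\dots,\xi_3$ be independent, distributed according to the normalized restrictions of $\mu$ to the four intervals, and put $D_i:=\xi_i-\xi_{i-1}$. Pairs from different intervals contribute $\EE\,F(D)$ to the energy. Near zero, $K_\varrho(x)=O(x^2)$ uniformly in $n$. Since $\VV(D_i)=\VV(\xi_i)+\VV(\xi_{i-1})$, there is a constant $c_0$ with
\begin{equation}
\En_\varrho(\mu)\leq\EE\,F(D)+c_0\sum_{i=1}^3\VV(D_i).
\label{eq_cluster}
\end{equation}

Next we show that $F$ has a very sharp maximum. Since $A=1$ on $[x_2,\infty)$,
\[
F(d)=\sum_{i=1}^3\lambda_i\bigl(A(d_i)-1\bigr)+T(d),
\]
where
\[
\lambda_i:=2p_{i-1}p_i,\qquad T(d):=2\sum_{i<j}p_ip_j\,A(-d_{i+1}-\dots-d_j).
\]
In $T$, the function $a$ is evaluated only on a fixed compact subset of $(0,1)$. So $T$ has a uniformly bounded Hessian, and $-\partial_iT$ lies between two positive constants. From (\ref{eq_derivative}) we read off the following:
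\begin{itemize}
\item On $[h-\delta,x_1]$ we have $A'\to\infty$ uniformly, because $s$, $b$ and $(\cos\alpha-\sin\alpha)/\omega$ all tend to $1/\sqrt2$.
\item On $(x_1,x_2)$ we have, uniformly,
\[
A''(x)=-\frac{2}{\pi\omega}\cdot\frac{\cos\alpha}{\sqrt{\cos^2\alpha-b^2}}\cdot\frac{1}{e^{2x}-1}\longrightarrow-\infty.
\]
\item On $[x_2,h+\delta]$ we have $A'=0$.
\end{itemize}
Thus, for large $n$, $\partial_iF>0$ if $d_i\leq x_1$, and $\partial_iF<0$ if $d_i\geq x_2$. A maximizer $d^*$ of $F$ therefore satisfies $x_1<d_i^*<x_2$ and $\lambda_iA'(d_i^*)=-\partial_iT(d^*)$. In particular, $A'(d_i^*)$ lies between two positive constants. It follows that
\[
\frac{A'(t)-A'(d_i^*)}{t-d_i^*}\longrightarrow-\infty
\]
uniformly for $t\in[h-\delta,h+\delta]$, $t\neq d_i^*$. For $t\in[x_1,x_2]$ this comes from the formula for $A''$. For the other $t$ the quotient is negative, its numerator stays away from zero, and $|t-d_i^*|\leq2\delta$.

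Integrating, and using $\nabla F(d^*)=0$ and the bound on the Hessian of $T$, we obtain
\[
F(d)\leq F(d^*)-M\,|d-d^*|^2,\qquad M=M_n\to\infty.
\]
We insert this into (\ref{eq_cluster}). As $\mu$ is a maximizer,
\[
F(d^*)\leq\En_\varrho(\mu)\leq F(d^*)-(M-c_0)\sum_{i=1}^3\VV(D_i).
\]
For large $n$ all variances must vanish, and so each $\xi_i$ is constant.

\paragraph{Proof of (iii).}
The function $Q$ in (\ref{eq_Q}) is nonnegative, and $Q(0)=1$. If $R$ takes $N$ values then $\EE\,Q(Z)\geq\PP(Z=0)\geq1/N$. For a maximizer, Theorem \ref{thm_strong} gives $\EE\,Q(Z)\sim2/\log_2\frac{1}{1-\tau}$, and the claim follows.

\subsection{Proof of (\ref{eq_mixture}) and Theorem \ref{thm_mixture}}
\label{proof_mixture}

If $X_0$ is standard normal and independent of $R_0$ then
\[
\PP(|X_0|<yR_0)=\EE\exp\left(-\frac{X_0^2}{2y^2}\right)=\frac{y}{\sqrt{1+y^2}}=:f(y).
\]
Hence $G_R(\psi)=\EE\,f(q\cos\psi)$ with $q=S/S'$. A primitive of $f(q\cos\psi)$ is $\arcsin(\sqrt B\sin\psi)$, so (\ref{eq_gamma}) gives (\ref{eq_mixture}).

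The function $\psi\mapsto f(q\cos\psi)$ is strictly concave on $[0,\pi/2]$, and $q$ has the same distribution as $1/q$. With $v=q^2$ we get
\[
\frac{\gamma_R(\varrho)}{\tau}<2\,\EE\,f\left(\frac{q}{\sqrt2}\right)=\EE\left(\sqrt{\frac{v}{2+v}}+\frac{1}{\sqrt{2v+1}}\right).
\]
The last integrand has derivative $(v(2+v)^3)^{-1/2}-(2v+1)^{-3/2}$ with respect to $v$. Since
\[
v(2+v)^3-(2v+1)^3=(v-1)^3(v+1),
\]
it is maximal at $v=1$, where it equals $2/\sqrt3$. By (\ref{eq_meyer}) this is also the limit of $\gamma/\tau$ for the normal copula.

Finally put $m:=(1+\varrho)/2$. The second derivative of $\arcsin\sqrt{mB}-\arcsin\sqrt{(1-m)B}$ with respect to $B$, at $B=1/2$, is
\[
2\sqrt{m(1-m)}\left(\sqrt{\frac{m}{(1+m)^3}}-\sqrt{\frac{1-m}{(2-m)^3}}\right).
\]
It is positive, because $m(2-m)^3-(1-m)(1+m)^3=\varrho^3$. Let $S$ be nonconstant with values close enough to one. Then $B$ is nonconstant, has mean $1/2$, and stays in an interval of strict convexity. By Jensen's inequality, (\ref{eq_mixture}) exceeds the normal value.

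\end{appendix}

\end{document}
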